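# Hidden by Its Own Tail: Tight Limits on Learning from Exact Adaptive Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization and adaptivity can both reduce the number of linear queries needed to learn a vector, a function or a distribution. Known lower bounds that grow with the dimension $n$ either forbid adaptivity or rely on a dense Euclidean tail. We show that a tail of arbitrarily small mass and arbitrarily fast decay already hides a dominant coordinate, even when every answer is exact. It follows that adaptive $\ell_1/\ell_1$ sparse recovery needs $\Omega(\log\log n)$ queries, and $\Omega(R\log^{1/R}n)$ queries in $R$ rounds. Both bounds are tight.

We also settle the adaptive case of a problem of Kunsch, Novak and Wnuk: a bounded convex class can be learned to every accuracy from finitely many randomized adaptive linear queries if and only if it is totally bounded. For symmetric convex classes, the largest possible saving over deterministic non-adaptive queries is doubly exponential. Finally, we determine the cost of finding a dominant coordinate, up to a constant factor, for every rate of tail decay. For geometric tails it is $\Theta(\log^* n)$.

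## 1 Introduction

Many learning methods see their target only through linear functionals. Examples include compressed measurements of a signal, values and derivatives of a function, and expectations under a distribution. With exact answers, such queries are very powerful. Two of them identify any $1$-sparse vector in $\mathbb R^n$, however large $n$ is. A basic question is whether this independence of the dimension survives when the target is only approximately sparse, or when the class is closed under mixtures.

Earlier work answers this question in two special cases. For non-adaptive queries, $\ell_1/\ell_1$ recovery needs $\Omega(\log n)$ measurements [4], and no non-compact operator can be approximated to arbitrary accuracy [9]. For adaptive queries, $\ell_2/\ell_2$ recovery needs $\Omega(\log\log n)$ measurements [12]. The hard input in [12] has Gaussian noise on every coordinate, with $\ell_1$ norm of order $\sqrt n$. If this noise is scaled to have constant $\ell_1$ norm, a constant number of queries finds the signal. To our knowledge, no adaptive lower bound growing with $n$ was known for $\ell_p$ tails with any $p<2$. Kunsch, Novak and Wnuk [9] explicitly leave open the adaptive version of their $\ell_1$ bound, on which their compactness theorem rests.

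In this work, we show that the dependence on the dimension never disappears. We surround the dominant coordinate with layers of *decoys*, which are small Gaussian entries at random positions. Each layer has many more entries than the previous one, and much less mass. Layer $r$ acts as noise for round $r$.

The main difficulty is that an adaptive algorithm can learn about the decoys and then steer around them. We do not try to bound what it learns about them. We compare the real interaction with one in which the dominant coordinate has been demoted to an ordinary member of the next layer. In that interaction, symmetry shows that the next queries are unlikely to single it out.

**Contributions.** We prove a lower bound for finding a dominant coordinate that allows arbitrary layer sizes and masses, and derive the optimal trade-off between rounds and queries (§3). We then characterize the bounded convex classes that are learnable from linear queries, and find the largest possible gain from randomization and adaptivity (§4.1). We also obtain tight bounds for sparse recovery and for every tail profile (§4.2), and a lower bound for statistical queries with zero tolerance (§4.3).

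## 2 Related Work and Background

**Adaptive sparse recovery.** Indyk, Price and Woodruff [6] achieve constant-factor $\ell_2/\ell_2$ recovery with $O(k\log\log(n/k))$ adaptive measurements. Our upper bounds use their method of repeatedly shrinking a candidate set. Nakos, Shi, Woodruff and Zhang [11] obtain the same dependence on $n$ for $\ell_p/\ell_p$ recovery with $0<p<2$. The adaptive lower bounds for $p<2$ in [11, 12] depend only on the sparsity and the accuracy. From Price and Woodruff [12] we take the orthonormalization of queries, and the view that information grows by a bounded factor in each round. Our treatment of the first round uses the geometric superposition of Do Ba, Indyk, Price and Woodruff [4].

**Randomized approximation.** Heinrich's lower bounds [5] allow adaptivity, but for sequence spaces they do not grow with the dimension. Krieg, Novak and Ullrich [8] bound the gain in error from randomization and adaptivity by factors polynomial in the number of queries. Such bounds give no compactness when the error decays slowly. The closest work to ours is [9], which uses one layer of Gaussian entries at random positions to prove a non-adaptive $\Omega(\sqrt{\log n})$ bound. Our Theorem 3(a) is a counterpart, for randomized adaptive algorithms, of Carl's inequality between entropy and widths [2].

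**Noise supplied by the input.** Noiseless privacy [1] lets randomness in the data take the place of added noise. Li, Liu, Sekar and Smith [10] apply this idea to Count Sketch, hiding one entry behind the Gaussian entries that collide with it and padding the input with more of them. We use this kind of masking against arbitrary adaptive queries, and rely on none of their bounds. We combine it with the exchangeability argument for leverage scores [3] and with Shtarkov's normalized maximum likelihood [13].

## 3 Hiding a Coordinate from Linear Queries

We first describe the query model and the basic search step, and then present the lower bounds in §3.2.

### 3.1 Preliminaries

A *query* to $x\in\mathbb R^n$ is any function $f:[n]\to\mathbb R$. Its answer is the exact real number $\langle f,x\rangle$. An *$R$-round algorithm* has fixed budgets $m_1,\dots,m_R\ge1$. In round $r$ it chooses $m_r$ queries using its random seed and the answers from earlier rounds. We write $M_r=m_1+\dots+m_r$ and $m=M_R$. Unrestricted adaptivity is the case $R=m$.

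There is no limit on computation or on the size of the coefficients. As usual, queries and outputs are measurable functions of the seed and the earlier answers, and are defined for all real answers. Logarithms are in base $2$.

**Definition 1 (Finding a dominant coordinate).** Let $Z$ be a set of vectors of $\ell_1$ norm at most $1/4$. An algorithm *finds the dominant coordinate under tails in $Z$* if, for every $i\in[n]$ and $z\in Z$, it outputs $i$ on input $e_i+z$ with probability at least $2/3$.

Our upper bounds repeat the following step, adapted from [6].

> **Algorithm 1: Shrink$(\Gamma,B,d)$**, for $\Gamma\subseteq[n]$ and integers $B\ge2$, $d\ge1$.
>
> 1. Draw independent uniform labels $h_a(j)\in\{0,\frac1B,\dots,\frac{B-1}B\}$ for $a\in[d]$ and $j\in[n]$.
> 2. Query $y_0=\sum_{j\in\Gamma}x_j$ and $y_a=\sum_{j\in\Gamma}h_a(j)x_j$ for $a\in[d]$.
> 3. Let $\hat h_a$ be the label nearest to $y_a/y_0$, or any label if $y_0=0$.
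> 4. Return $\{j\in\Gamma: h_a(j)=\hat h_a\text{ for all }a\}$.

Suppose that $i\in\Gamma$, $x_i\neq0$ and

$$\tau:=\|x_{\Gamma\setminus\{i\}}\|_1\le \frac{|x_i|}{4B}. \tag{1}$$

Then $|y_a/y_0-h_a(i)|\le\tau/(|x_i|-\tau)<1/(2B)$. So the step returns exactly the members of $\Gamma$ that have the same labels as $i$.

### 3.2 Lower Bound Analysis

Consider a linear space $V$ of queries and a list of positions $i_1,\dots,i_W\in[n]$, with repetitions allowed. Say that $V$ *exposes* slot $l$ if some $f\in V$ satisfies

$$f(i_l)^2>\sum_{l'\ne l}f(i_{l'})^2 .$$

If a slot is not exposed, then Gaussian weights on the other slots mask it in every query of $V$.

**Lemma 1 (Few slots are exposed).** *$V$ exposes at most $2\dim V$ slots.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^W$ onto $\{(f(i_l))_{l\le W}:f\in V\}$. If slot $l$ is exposed, this subspace contains a unit vector $u$ with $u_l^2>1/2$. Hence $\Pi_{ll}>1/2$. The trace of $\Pi$ is at most $\dim V$. ∎

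**Theorem 1 (Layered decoys).** *Let $W_1,\dots,W_R\ge2$ be integers, and let $\rho_0,\dots,\rho_R>0$ have sum at most $1/2$. Put $K_r=(4W_r^2/\rho_r)^{m_r}$. Suppose an $R$-round algorithm outputs $i$ with probability at least $s$ on every input*

$$x=e_i+z_0+z_1+\dots+z_R$$

*in which $z_r\ge0$ and $\|z_r\|_1\le\rho_r$ for all $r$, and $z_r$ has at most $W_r$ nonzero entries for $r\ge1$. Then*

$$s\le\sum_{r=1}^R\frac{4M_r}{W_r}K_1\cdots K_{r-1}+\frac{K_1\cdots K_R}{n}. \tag{2}$$

The proof is in Appendix A, and its outline is as follows. As long as the dominant coordinate is not exposed in layer $r$, the density of the answers in round $r$ is at most $K_r$ times a reference density. To study round $t$, we choose the reference so that it treats the dominant coordinate and the members of layer $t$ symmetrically. Under this reference, Lemma 1 bounds the probability of exposure by $2M_t/W_t$. Returning to the real interaction costs the factor $K_1\cdots K_{t-1}$.

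The required size of layer $r$ does not depend on its own mass. We may therefore choose the size first and then make the mass as small as the tail constraint demands.

**Theorem 2 (Rounds and queries).** *Let $0<p\le1$ and $0<\eta\le1/4$. If an $R$-round algorithm with $m$ queries finds the dominant coordinate under all tails $z\ge0$ with $\|z\|_p\le\eta$, then*

$$\log n\le\Big(\frac{C_p\,m}{R}\Big)^{R}\log\frac1\eta,$$

*where $C_p$ depends only on $p$. Conversely, $R\,(2\lceil\log^{1/R}n\rceil+1)$ queries in $R$ rounds suffice under all tails, of any signs, with $\|z\|_1\le2^{-10}$.*

Appendix B contains the proof. For fixed $p$ and $\eta$, the case $R=m$ gives $m=\Omega(\log\log n)$.

## 4 Applications

We apply these bounds to general convex classes (§4.1), to sparse recovery (§4.2) and to statistical queries (§4.3).

### 4.1 A General Bound for Convex Classes

Let $\mathcal C$ be a convex subset of a real vector space $X$, and let $S$ be a linear map from $X$ to a normed space. An algorithm may apply any linear functionals to an unknown $c\in\mathcal C$. It has *error $\varepsilon$* if, for every $c\in\mathcal C$, its output is within $\varepsilon$ of $Sc$ with probability at least $2/3$. The class is *learnable* if every error $\varepsilon>0$ is achieved with some finite number of queries.

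**Theorem 3 (Learning convex classes).** *There is an absolute constant $C$ such that the following hold. In (a) and (b), suppose that a randomized $R$-round algorithm with $m$ queries has error $\varepsilon$.*

*(a) Let $\Delta\ge6\varepsilon$ bound the diameter of $S(\mathcal C)$. If $S(\mathcal C)$ contains $n$ points at pairwise distance greater than $6\varepsilon$, then*

$$\log n\le(Cm/R)^R\log(\Delta/\varepsilon).$$

*(b) If $\mathcal C=-\mathcal C$, then a deterministic non-adaptive algorithm achieves error $14\varepsilon$ with at most $2^{(Cm/R)^R}\le2^{2^{O(m)}}$ queries. Here $S(\mathcal C)$ need not be bounded.*

*(c) If $S(\mathcal C)$ is bounded, the following are equivalent: $\mathcal C$ is learnable by randomized adaptive algorithms; $\mathcal C$ is learnable by deterministic non-adaptive algorithms; $S(\mathcal C)$ is totally bounded.*

The proof is in Appendix C. By Markov's inequality, expected error $\varepsilon$ implies error $3\varepsilon$ in our sense. Taking $\mathcal C$ to be a unit ball therefore removes the non-adaptivity assumption from [9, Theorem 2.11].

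**Corollary 1 (Compactness is necessary).** *For a bounded linear operator between real Banach spaces, the minimal worst-case expected error on the unit ball, over randomized adaptive algorithms with $m$ linear queries, tends to zero as $m\to\infty$ if and only if the operator is compact.*

**Tightness.** The double exponential in (b) is attained. Let $\mathcal C$ be the Euclidean unit ball of $\mathbb R^n$, and measure error in $\ell_\infty$. By [11, Theorem 3], $O(k\log k+k\log\log n)$ adaptive queries give $\|\hat x-x\|_\infty^2\le\|x\|_2^2/k$ with probability $1-1/\mathrm{poly}(k)$. So error $1/30$ costs $O(\log\log n)$ queries.

On the other hand, let $\Pi$ project onto the common kernel of at most $n/2$ fixed queries. Some $i$ has $\Pi_{ii}\ge1/2$. The inputs $\pm\Pi e_i/\|\Pi e_i\|_2$ have the same answers, which forces deterministic error at least $1/\sqrt2>14/30$. This example also shows that the exponential dependence on $m$ in (a) is necessary.

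### 4.2 Sparse Recovery

An $\ell_p/\ell_p$ scheme with factor $\kappa\ge1$ outputs, with probability at least $2/3$, a vector $\hat x$ such that

$$\|\hat x-x\|_p\le\kappa\min_{k\text{-sparse }x'}\|x-x'\|_p .$$

**Corollary 2 (Adaptive $\ell_p/\ell_p$ recovery).** *Fix $p>0$ and $\kappa\ge1$. For every $k\ge1$, an $\ell_p/\ell_p$ scheme needs $\Omega(\log\log n)$ queries. With $R$ rounds it needs $\Omega(R\log^{1/R}n)$ queries.*

*Proof.* Let $\eta=1/(4\kappa+4)$ and $\|z\|_{\min(p,1)}\le\eta$. On input $e_i+z$, a successful output has $\|\hat x-e_i\|_\infty\le(\kappa+1)\eta=1/4$. Its largest entry is therefore entry $i$. Apply Theorem 2. ∎

For fixed $k$, $0<p<2$ and $\kappa>1$, this matches the $O(\log\log n)$ upper bound of [11, Theorem 1].

The bound for $R$ rounds is also tight when $k=1$, $p\le1$ and $\kappa$ is a large enough constant. Run the algorithm of Theorem 2, which is invariant under scaling $x$, and place its first answer $\sum_jx_j$ at the returned index. Let $x_i$ be the entry of largest magnitude and let $z$ be the rest of $x$. If $\|z\|_1\le2^{-10}|x_i|$, then $i$ is found with probability at least $2/3$, and the error is at most $2^{1/p}\|z\|_p$. Otherwise both $x$ and the output have $\ell_p$ norm $O(\|z\|_p)$.

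We next consider arbitrary rates of decay. A *profile* is a non-increasing function $w:\{1,2,\dots\}\to(0,2^{-10}]$. A tail $z$ *obeys* $w$ if, for every $j\ge1$, deleting its $j-1$ entries of largest magnitude leaves $\ell_1$ norm at most $w(j)$. Define

$$v_0=1,\qquad v_{t+1}=\Big\lceil\frac{v_t^2}{w(v_t)}\Big\rceil,\qquad T_w(n)=\min\{t:v_t\ge n\}.$$

**Theorem 4 (Every tail profile).** *For $n\ge2$, let $m_w(n)$ be the least number of adaptive queries that finds the dominant coordinate under all tails obeying $w$. Then*

$$\tfrac15T_w(n)-1\le m_w(n)\le5\,T_w(n).$$

The proof is in Appendix D. Since $T_w(n)\to\infty$ for every profile, no positive rate of decay allows a number of queries independent of $n$.

### 4.3 Exact Statistical Queries

Lower bounds for statistical queries [7] usually rest on a tolerance that an adversary uses after seeing each query. With zero tolerance, one generic query identifies any member of a finite family of distinct distributions. A contamination that is fixed before the interaction is enough to prevent this.

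**Corollary 3 (Zero tolerance).** *Let $P_1,\dots,P_n$ be any distributions, and let $0<\eta\le1/4$. Suppose an algorithm identifies $i$ with probability at least $2/3$ from $m$ exact adaptive expectations under $(1-\eta)P_i+\eta P'$, for every $i$ and every mixture $P'$ of the $P_j$. The queries may be any functions integrable under all $P_j$. Then $\log n\le2^{O(m)}\log(1/\eta)$.*

*Proof.* Given $x=e_i+z$ with $z\ge0$ and $\|z\|_1\le\eta$, consider

$$(1-\eta)\sum_jx_jP_j+\Big(1-(1-\eta)\sum_jx_j\Big)P_1 .$$

This is a distribution of the required form, and its expectations are affine in $x$. Apply Theorem 2. ∎

## 5 Evaluation of the Bounds

### 5.1 Comparison with Earlier Bounds

In the table, the sparsity is constant and the accuracy is a suitable constant. A dash means that we know of no earlier lower bound growing with $n$.

| Problem | Earlier lower bound | Our lower bound | Matching upper bound |
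|---|---|---|---|
| Adaptive $\ell_p/\ell_p$, $0<p<2$ | – | $\Omega(\log\log n)$ | [11] |
| $\ell_1/\ell_1$, $k=1$, $2\le R\le\log\log n$ rounds | – | $\Omega(R\log^{1/R}n)$ | §4.2 |
| $\ell_1$ ball, $\ell_\infty$ error, adaptive | – | $\Omega(\log\log n)$ | [9, 11] |
| $\ell_1$ ball, $\ell_\infty$ error, non-adaptive | $\Omega(\sqrt{\log n})$ [9] | $\Omega(\log n)$ | classical, see [9] |
| Dominant coordinate, geometric tail, adaptive | – | $\Omega(\log^*n)$ | Theorem 4 |

The third and fourth rows follow from Theorem 3(a), applied to $e_1,\dots,e_n$ with $\varepsilon<1/6$.

### 5.2 Trade-offs

**Queries vs. tail decay.** For $w(j)=2^{-10}j^{-a}$ with fixed $a\ge0$, each step multiplies $\log v_t$ by a factor bounded between constants greater than one. All power laws therefore cost $\Theta(\log\log n)$ queries. For $w(j)=2^{-9-j}$ we have $2^{v_t}\le v_{t+1}\le2^{O(v_t)}$, and the cost is $\Theta(\log^*n)$.

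**Adaptivity vs. convexity.** For this geometric profile, apply Theorem 1 with $R=1$, $W_1=16m$, $\rho_1=w(16m)/2$ and $\rho_0=w(n)/2$. It gives $n\le2^{O(m^2)}$. Adaptivity thus lowers the cost from $\Omega(\sqrt{\log n})$ to $O(\log^*n)$. On non-convex classes, the gain can exceed every fixed tower of exponentials.

## 6 Conclusion

We showed that the tail of an input supplies enough noise to limit exact adaptive linear queries, however quickly that tail decays. This determines the dependence on the dimension in $\ell_p/\ell_p$ recovery at constant sparsity. It also shows that randomization and adaptivity do not enlarge the family of learnable bounded convex classes.

We have not determined the joint dependence on $k$ and $n$ in $\ell_p/\ell_p$ recovery. We also leave open the gain from adaptivity alone among randomized algorithms. For symmetric convex classes, our results place it between exponential and doubly exponential.

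## References

[1] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. ASIACRYPT, 2011.

[2] B. Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. *Journal of Functional Analysis*, 1981.

[3] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[4] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff. Lower bounds for sparse recovery. SODA, 2010.

[5] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity*, 1992.

[6] P. Indyk, E. Price and D. P. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011. arXiv:1110.3850.

[7] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[8] D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv preprint, 2024.

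[9] R. J. Kunsch, E. Novak and M. Wnuk. Randomized approximation of summable sequences – adaptive and non-adaptive. *Journal of Approximation Theory*, 2024. arXiv:2308.01705.

[10] T. Li, Z. Liu, V. Sekar and V. Smith. Privacy for free: Communication-efficient learning with differential privacy using sketches. arXiv:1911.00972, 2019.

[11] V. Nakos, X. Shi, D. P. Woodruff and H. Zhang. Improved algorithms for adaptive compressed sensing. ICALP, 2018. arXiv:1804.09673.

[12] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013. arXiv:1205.3518.

[13] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

## Appendix A: Proof for Theorem 1

**Notations.** All random choices below are independent.

- The dominant index $I$ is uniform on $[n]$.
- Layer $r\in[R]$ has positions $I_{r,1}=I$ and $I_{r,2},\dots,I_{r,W_r}$. The latter are the decoy positions and are uniform on $[n]$.
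- Its weights are $a_{r,l}=\sigma_r(W_r+g_{r,l})$, where $\sigma_r=\rho_r/(2W_r^2)$ and $g_{r,l}\sim\mathcal N(0,1)$.
- The layer is the vector $z_r=\sum_l a_{r,l}e_{I_{r,l}}$.
- The background $z_0$ has independent $\mathcal N(\rho_0/(2n),\sigma_0^2)$ entries. We take $\sigma_0>0$ so small that $z_0\in[0,\rho_0/n]^n$ except with probability $1/W_1$.
- The input is $x=e_I+z_0+\dots+z_R$.
- $\mathcal G$ is the event that $z_0\in[0,\rho_0/n]^n$ and $|g_{r,l}|\le W_r$ for all $r,l$.
- $\varphi$ is the standard normal density.

*Proof.* **Step 1: reductions.** On $\mathcal G$ we have $a_{r,l}\in[0,\rho_r/W_r]$, so $x$ is one of the inputs in the theorem. Chebyshev's inequality gives $\Pr[\mathcal G^c]\le\sum_r2/W_r$. If $\hat I$ denotes the output, then

$$s\le\Pr[\mathcal G,\ \hat I=I]+\sum_{r=1}^R\frac2{W_r}. \tag{3}$$

We bound the first term for each fixed seed, so the algorithm is now deterministic. We may assume $m\le n$, since otherwise $K_1\cdots K_R>n$. We may also assume that the queries $f_1,\dots,f_m$ are always linearly independent. Indeed, the answer to a dependent query can be computed from the others, and that query can be replaced by an independent one.

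Let $V_r$ be the span of the queries in rounds $1,\dots,r$. It has dimension $M_r$ and is determined by the answers of rounds before $r$. For $r\le R$, let $\mathcal E_r$ be the event that $V_r$ exposes slot $1$ of layer $r$. Let $\mathcal E_{R+1}=\{\hat I=I\}$. Then

$$\Pr[\mathcal G,\ \hat I=I]\le\sum_{t=1}^{R+1}p_t,\qquad p_t:=\Pr[\mathcal G\cap\mathcal E_1^c\cap\dots\cap\mathcal E_{t-1}^c\cap\mathcal E_t]. \tag{4}$$

Fix $t\in[R+1]$ for the next three steps, and put $M_0=0$.

**Step 2: normalized answers.** Let $\omega$ consist of $I$ and all decoy positions. Write

$$x=\theta e_I+x',\qquad \theta=1+\sum_{r\in[R]\setminus\{t\}}a_{r,1}.$$

The variable $\theta$ is independent of $(\omega,x')$, and $\theta\in[1,2]$ on $\mathcal G$. Given $\omega$, the vector $x'$ is Gaussian. Call its mean $b$ and its covariance $D$. The background makes $D$ positive definite. For every query $f$ and every $r\in[R]$,

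$$f^\top Df\ge\sigma_r^2\sum_{l\ge2}f(I_{r,l})^2. \tag{5}$$

The index $I$ enters $x'$ only through slot $1$ of layer $t$. Hence, for $t\le R$, the pair $(b,D)$ is unchanged when $I$ is swapped with a decoy position of layer $t$. For $t=R+1$, it does not depend on $I$.

Apply Gram–Schmidt to $f_1,f_2,\dots$ in the inner product given by $D$. Call the resulting queries $q_1,q_2,\dots$, and put $u_j=\langle q_j,x-b\rangle$. Each $q_j$ is a combination of $f_1,\dots,f_j$ with a nonzero coefficient on $f_j$. By induction, given $(b,D)$, the first $j$ answers and $(u_1,\dots,u_j)$ determine each other. Also, $q_j$ is a function of $(b,D,u_1,\dots,u_{j-1})$.

Given $(\omega,\theta)$, the vector $\xi=D^{-1/2}(x'-b)$ is standard Gaussian, and

$$u_j=\theta q_j(I)+\langle D^{1/2}q_j,\xi\rangle .$$

The directions $D^{1/2}q_j$ are orthonormal, and each is determined by the earlier observations. By rotational invariance, $u_j$ is conditionally $\mathcal N(\theta q_j(I),1)$ given those observations. So $u=(u_1,\dots,u_{M_{t-1}})$ has conditional density

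$$\prod_{j\le M_{t-1}}\varphi\big(u_j-\theta q_j(I)\big). \tag{6}$$

The events $\mathcal E_1,\dots,\mathcal E_t$ are determined by $(\omega,u)$.

**Step 3: change of measure.** Suppose that $|\theta|\le2$ and that none of $\mathcal E_1,\dots,\mathcal E_{t-1}$ occurs. If query $j$ belongs to round $r<t$, then $q_j\in V_r$. Slot $1$ of layer $r$ is not exposed, so (5) gives

$$q_j(I)^2\le\sum_{l\ge2}q_j(I_{r,l})^2\le\sigma_r^{-2}.$$

The $j$-th factor of (6) is therefore at most $\psi_r(u_j)$, where

$$\psi_r(y)=\sup_{|a|\le2/\sigma_r}\varphi(y-a),\qquad \int\psi_r=1+\frac{4}{\sigma_r\sqrt{2\pi}}\le\frac2{\sigma_r}=\frac{4W_r^2}{\rho_r}.$$

Let $Q$ be the following law on $(\omega,u)$. The variable $\omega$ has its original distribution. Independently of $\omega$ and of each other, each $u_j$ in round $r$ has density proportional to $\psi_r$. Answers and queries are computed from $(b,D,u)$ as in Step 2. Integrating the pointwise bound on (6) gives

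$$p_t\le K_1\cdots K_{t-1}\,Q(\mathcal E_t). \tag{7}$$

**Step 4: symmetry.** Let $t\le R$. Swapping $I$ with a decoy position of layer $t$ preserves $Q$. It leaves $(b,D,u)$ unchanged, and hence also $V_t$. All slots of layer $t$ are therefore equally likely to be exposed under $Q$. By Lemma 1, $Q(\mathcal E_t)\le2M_t/W_t$.

For $t=R+1$, the output is a function of $(b,D,u)$, which is independent of $I$ under $Q$. So $Q(\mathcal E_{R+1})\le1/n$.

Combining these bounds with (3), (4) and (7) proves (2). ∎

## Appendix B: Proof for Theorem 2

Constants in $O(\cdot)$ depend only on $p$. We first prove the lower bound with $\log(m/\eta)$ in place of $\log(1/\eta)$. This version already suffices for all our statements about unrestricted adaptivity.

**Step 1: applying Theorem 1.** Set $\rho_0=\eta(2n)^{-1/p}$, and recursively set

$$W_r=\lceil2^{r+5}\,m\,K_1\cdots K_{r-1}\rceil,\qquad \rho_r=\eta\,(2^{r+2}W_r)^{-1/p}. \tag{8}$$

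The masses sum to at most $\eta$. Every tail in Theorem 1 satisfies

$$\|z\|_p^p\le n\rho_0^p+\sum_{r\ge1}W_r\rho_r^p\le\tfrac34\eta^p .$$

The sum in (2) is at most $1/8$, so $n\le3K_1\cdots K_R$.

Let $\beta_r=\log(m/\eta)+\log(K_1\cdots K_r)$. Then $\log n\le\beta_R$ and $\beta_{r-1}\ge r+1$. By (8), $\log(4W_r^2/\rho_r)=O(\beta_{r-1})$, and hence

$$\beta_r\le O(m_r)\,\beta_{r-1}. \tag{9}$$

The AM–GM inequality now gives $\log n\le(O(m/R))^R\log(m/\eta)$.

**Step 2: a modified first layer.** If $m/R\le\log(2m)$, then $\log(2m)\le2^{O(R)}$, and Step 1 proves the lower bound. Otherwise, pad every round to at least $m/R$ queries. This at most triples $m$. After padding,

$$L:=\lceil\log(2m)\rceil=O(\min_r m_r).$$

Let $\gamma=\eta\,16^{-1/p}$ and $W_1=1000\,mL$. We choose $W_2$ in Step 4. All $\rho_r$, and all $W_r$ with $r\ge3$, follow (8).

Change the distribution of Appendix A as follows. Draw $\ell$ uniformly from $[L]$, and set

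$$(J_\ell,\theta_\ell)=\Big(I,\ 1+\sum_{r\ge3}a_{r,1}\Big).$$

For the other $j\in[L]$, let $(J_j,\theta_j)$ be independent copies of this pair. Put $a_{1,1}=0$ and replace the first layer by

$$z_1=\sum_{j>\ell}\gamma^{j-\ell}\theta_je_{J_j}+\gamma^{L-\ell}\zeta,\qquad \zeta=\sum_{l\ge2}a_{1,l}e_{I_{1,l}}.$$

Add to $\mathcal G$ the requirement that all $\theta_j\in[1,2]$. This fails with probability at most $L\sum_{r\ge3}W_r^{-2}<0.01$. On $\mathcal G$, the new sum is nonnegative and adds at most $4\gamma^p=\eta^p/4$ to $\|z\|_p^p$. So the tail is still allowed.

Include $\ell$ and $(J_j,\theta_j)_{j\ne\ell}$ in $\omega$. The new sum then affects only the mean $b$, and (5) holds with $\gamma^L\sigma_1$ in place of $\sigma_1$. The argument of Appendix A therefore applies with

$$K_1=\Big(\frac{2}{\gamma^L\sigma_1}\Big)^{m_1},\qquad \log K_1=O\big(m_1L\log(1/\eta)\big).$$

We use this value of $K_1$ in (8). We will use (7) for every $t\ne2$, and bound $\Pr[\mathcal E_2]$ separately.

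**Step 3: the information in the first round.** Fix the seed, and let $A$ be the matrix of first-round queries. Let $N$ be the set of indices that would not be exposed if placed in slot $1$ of layer $1$. This set depends only on the decoy positions of that layer.

By Lemma 1 and exchangeability, an independent uniform index lies outside $N$ with probability at most $2m/W_1$. By a union bound and Markov's inequality, we have $|N|\ge n/2$ and $J_1,\dots,J_L\in N$, except with probability $(2mL+4m)/W_1<0.01$. Condition on any such first-layer decoy positions, and on $J_1,\dots,J_L\in N$. The pairs $(J_j,\theta_j)$ remain independent and identically distributed, with $J_j$ uniform on $N$.

For $s\in[L]$, put

$$Y_s=\sum_{j\ge s}\gamma^j\theta_jAe_{J_j}+\gamma^LA\zeta .$$

For $i\in N$ and $c\in\mathbb R^{m_1}$, the definition of $N$ gives

$$\langle c,Ae_i\rangle^2\le\sigma_1^{-2}\operatorname{Var}\langle c,A\zeta\rangle .$$

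So $Ae_i$ lies in the range of the covariance of the Gaussian noise $\gamma^LA\zeta$. After whitening this noise on its range, $Ae_i$ has norm at most $1/(\gamma^L\sigma_1)$. Since $\mathbb E\theta_j^2\le4$ and $2\sum_{j\ge1}\gamma^j\le1$, the whitened signal in $Y_1$ has second moment at most $(\gamma^L\sigma_1)^{-2}$.

Write $\mathrm{MI}$ for mutual information. The chain rule and the capacity bound for a Gaussian channel give

$$\sum_{s=1}^L\mathrm{MI}(J_s,\theta_s;Y_s)=\mathrm{MI}\big((J_j,\theta_j)_{j\le L};Y_1\big)\le\frac{m_1}2\log\big(1+(\gamma^L\sigma_1)^{-2}\big)\le\log K_1 .$$

Averaging over $\ell$, we obtain

$$\mathrm{MI}(I;Y_\ell,\ell)\le H:=\frac{\log K_1}{L}=O\big(m_1\log(1/\eta)\big).$$

**Step 4: the event $\mathcal E_2$.** The first-round answers are

$$Ax=\gamma^{-\ell}Y_\ell+A\Big(z_0+z_2+\sum_{r\ge3}\sum_{l\ge2}a_{r,l}e_{I_{r,l}}\Big),$$

where $z_2=0$ if $R=1$. Apart from $I$ itself, the random variables in the parentheses are independent of $(I,Y_\ell,\ell)$.

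Let $Q'$ be the law obtained by making $I$ independent of $(Y_\ell,\ell)$ while keeping both marginals. The relative entropy of the conditioned law with respect to $Q'$ is at most $H$. Under $Q'$, the answers depend on $I$ only through $z_2$.

Suppose $R\ge2$. If $I$ were uniform on $[n]$, the slots of layer $2$ would be exchangeable under $Q'$, and Lemma 1 would bound the probability of $\mathcal E_2$ by $2m/W_2$. Restricting $I$ to $N$ costs at most a factor $2$. Thus $Q'(\mathcal E_2)\le4m/W_2$. If $R=1$, then $\mathcal E_2=\{\hat I=I\}$ and $Q'(\mathcal E_2)\le2/n$.

By data processing, the conditioned probability of $\mathcal E_2$ is at most

$$\frac{H+1}{\log(1/Q'(\mathcal E_2))}.$$

For $R=1$, success probability $2/3$ therefore forces $\log n=O(H)$, as required.

For $R\ge2$, choose $W_2=\lceil4m\,2^{10(H+1)}\rceil$. After removing the conditioning, $\Pr[\mathcal E_2]\le0.11$. The terms of the sum in (2) with $r\ne2$ total at most $1/8$. The remaining contributions to $\Pr[\mathcal G^c]$ total less than $0.02$. Hence $n\le3K_1\cdots K_R$ again. Since $L=O(\min(m_1,m_2))$,

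$$\beta_2=O\big(m_1L\log(1/\eta)+m_2(H+\log(m/\eta))\big)=O\big(m_1m_2\log(1/\eta)\big).$$

Inequality (9) holds for $r\ge3$, and AM–GM completes the lower bound.

**Step 5: the upper bound.** Let $n\ge2$, $d=\lceil\log^{1/R}n\rceil$, $U_0=1$ and $U_{r+1}=(128U_r)^d$. Then $U_r\ge128^r$ and $U_R\ge n$. Start with $\Gamma=[n]$, and in round $r+1$ run Shrink$(\Gamma,128U_r,2d)$.

Let $\Gamma_r$ be the set of indices that share with $i$ all labels of the first $r$ rounds. Each $j\ne i$ belongs to $\Gamma_r$ with probability at most $U_r^{-2}$. By Markov's inequality,

$$\|x_{\Gamma_r\setminus\{i\}}\|_1\le2^{-10}/U_r$$

except with probability $1/U_r$. For $r=0$ it holds surely. Since $|x_i|\ge1/2$, it implies (1). When these bounds all hold, the algorithm's candidate sets are the sets $\Gamma_r$.

Finally, $\Gamma_R=\{i\}$ except with probability $n/U_R^2\le1/U_R$. The total failure probability is at most $\sum_{r\ge1}1/U_r<0.01$. ∎

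## Appendix C: Proof for Theorem 3

**(a)** Let $Sc_1,\dots,Sc_n$ be at pairwise distance greater than $6\varepsilon$, and put $\eta=\varepsilon/\Delta$. For $x\in\mathbb R^n$, define

$$c(x)=c_1+\tfrac12\sum_jx_j(c_j-c_1).$$

A linear query to $c(x)$ can be answered with one linear query to $x$.

Let $x=e_i+z$ with $z\ge0$ and $\|z\|_1\le\eta$. Then $c(x)\in\mathcal C$ by convexity, and $Sc(x)$ is within $\varepsilon/2$ of $y_i=S(c_1+c_i)/2$. A successful output is therefore within $3\varepsilon/2$ of $y_i$. The points $y_j$ are more than $3\varepsilon$ apart, so the nearest one identifies $i$. Apply Theorem 2 with $p=1$.

**(b)** We choose $c_1,c_2,\dots\in\mathcal C$ and functionals $\lambda_1,\lambda_2,\dots$ greedily. At step $j$, look for $c\in\mathcal C$ with $\|Sc\|\ge7\varepsilon$ and $\lambda_i(Sc)=0$ for all $i<j$. If there is none, stop. Otherwise scale $c$ down to a point $c_j$ with $\|Sc_j\|=7\varepsilon$. This point lies in $\mathcal C$ because $0\in\mathcal C$. By Hahn–Banach, choose $\lambda_j$ of norm one with $\lambda_j(Sc_j)=7\varepsilon$.

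For $i<j$ we have $\|Sc_i-Sc_j\|\ge\lambda_i(Sc_i-Sc_j)=7\varepsilon$. Apply (a) to the convex hull of the chosen points, with $\Delta=14\varepsilon$. After enlarging $C$, this shows that at most $2^{(Cm/R)^R}$ points are chosen.

Now query all the functionals $\lambda_j\circ S$, and output $Sc'$ for any $c'\in\mathcal C$ consistent with the answers. If $c$ is the true input, then $(c-c')/2$ lies in $\mathcal C$ and in the kernel of every query. By the stopping rule, $\|Sc-Sc'\|<14\varepsilon$.

**(c)** Randomized adaptive learnability implies total boundedness by (a). Deterministic non-adaptive learnability trivially implies randomized adaptive learnability.

For the remaining implication, take a finite $\varepsilon$-net of $S(\mathcal C)$. For each pair $y\ne y'$ in the net, query $\lambda\circ S$, where $\lambda$ has norm one and $\lambda(y-y')=\|y-y'\|$. If $c$ and $c'$ have the same answers, then the net points nearest to $Sc$ and $Sc'$ are at most $2\varepsilon$ apart. Hence $\|Sc-Sc'\|\le4\varepsilon$, and any consistent output has error at most $4\varepsilon$. ∎

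The functionals in (b) and (c) are continuous whenever $S$ is. Corollary 1 therefore also holds when only continuous queries are allowed.

## Appendix D: Proof for Theorem 4

We use $v_{t+1}\ge2^{10}v_t^2$. By induction, this implies $v_0v_1\cdots v_t\le v_{t+1}$.

**Lower bound.** Apply Theorem 1 with $R=m$, all $m_r=1$, and

$$W_r=v_{5r},\qquad\rho_r=1/v_{5r+2},\qquad\rho_0=w(n)/2.$$

We first check that its tails obey $w$. Fix $j\le n$, and let $r$ be the least index with $W_1+\dots+W_r\ge j$. If there is no such index, deleting $j-1$ coordinates removes all the layers and leaves mass at most $\rho_0\le w(j)$. Otherwise $j\le v_{5r+1}$, and deleting $j-1$ coordinates removes layers $1,\dots,r-1$. The remaining mass is at most

$$\rho_0+\frac2{v_{5r+2}}\le\frac{w(n)}2+\frac{w(v_{5r+1})}2\le w(j).$$

Next, $K_r=4v_{5r}^2v_{5r+2}\le v_{5r+3}$, so $K_1\cdots K_r\le v_{5r+4}$. The sum in (2) is at most

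$$\sum_{r\ge1}\frac{4r\,v_{5r-1}}{v_{5r}}\le\sum_{r\ge1}\frac{4r}{v_{5r-1}}<\frac14 .$$

Success probability $2/3$ thus forces $n\le3v_{5m+4}\le v_{5m+5}$. This means $T_w(n)\le5m+5$.

**Upper bound.** Let $T=T_w(n)$ and start with $\Gamma=[n]$. For $t=0,\dots,T-1$, run Shrink$(\Gamma,B_t,4)$ with $B_t=\lfloor v_t/(8w(v_t))\rfloor$. This uses $5T$ queries. Since $w\le2^{-10}$,

$$B_t^4\ge\Big(\frac{v_t}{16\,w(v_t)}\Big)^4\ge\frac{16\,v_t^4}{w(v_t)^2}\ge v_{t+1}^2 .$$

Let $\Gamma_t$ be the set of indices that share with $i$ all labels of the first $t$ steps. Each $j\ne i$ belongs to $\Gamma_t$ with probability at most $v_t^{-2}$.

For $t\ge1$, the set $\Gamma_t\setminus\{i\}$ misses the $v_t-1$ largest entries of $z$ except with probability $1/v_t$. By Markov's inequality, the other entries contribute mass at most $w(v_t)/v_t$, again except with probability $1/v_t$. For $t=0$, the same mass bound holds surely. Since $|x_i|\ge1/2$, this bound implies (1).

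When all these events hold, the algorithm ends with $\Gamma_T$. This set equals $\{i\}$ except with probability $n/v_T^2\le1/v_T$. The total failure probability is at most $\sum_{t\ge1}2/v_t<0.01$. ∎
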